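# The Minimal Number of Terms in Feynman Rules for the Cubic Spin Glass Field Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a transformation of the propagators can shorten the replica sums of the spin glass field theory with $R$ steps of replica symmetry breaking. We consider one-particle irreducible vacuum diagrams with $L$ loops and vertices $\mathrm{Tr}\,\phi^3$. A Feynman rule writes the replica factor of a diagram as a single sum of products of linear transforms of the propagators, the transforms being independent of the mass-matrix. For every fixed diagram with $L\ge3$, the minimal number of terms is of order $R^{3L-2}$, and we construct a rule that attains it. The sum in direct replica space has order $R^{6L-7}$ terms, and the one in Replica Fourier Transform components has at least order $R^{5L-4}$. For $L=2$ the minimum is $R^{1+\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The results include the limit of zero replicas. The lower bounds hold even if the rule is only required for the bare propagators of a common, arbitrary ultrametric mass-matrix, at arbitrary line momenta.

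## 1. Introduction

The mean field theory of the Ising spin glass is solved by Parisi's ansatz [1], which places the $n$ replicas on an ultrametric tree with $R$ steps of replica symmetry breaking. The corrections due to short-range interactions are organized in a loop expansion around this solution [2]. Each line of a diagram carries a propagator with four replica indices, and the sums over these indices become sums over the levels of the tree. For $R\to\infty$ each level sum turns into an integral, so the number of such sums is a basic measure of the difficulty of a diagram.

The quadratic part of the theory is well understood. Temesvári *et al* [3] block-diagonalized the general ultrametric mass-matrix. De Dominicis *et al* [4] obtained the blocks with the Replica Fourier Transform (RFT), and suggested that its conservation law should be the basis of the Feynman rules. The transform was developed further in [5-7]. Pimentel and De Dominicis [8] applied it to the fields themselves, and proposed the resulting basis for the vertices and for higher orders of perturbation theory. The cubic vertices were resolved into modes for the replica symmetric theory in [9], and the perturbative structure of the broken phase was studied in [10]. To our knowledge, it has not been determined how much the RFT saves in a loop diagram, or whether another transform could save more.

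In this article we answer these questions for the one-particle irreducible vacuum diagrams with vertices $\mathrm{Tr}\,\phi^3$. We allow any linear transforms of the propagators that do not depend on the mass-matrix, and we count the terms of the resulting sum. The powers of $R$ are:

| Loops | Direct space | RFT components | Minimum |
|---|---|---|---|
| $2$ | $5$ | at least $6$ | $1+\omega$ |
| $3$ | $11$ | at least $11$ | $7$ |
| $L\ge3$ | $6L-7$ | at least $5L-4$ | $3L-2$ |

The components that diagonalize the Gaussian theory are therefore not the best ones for loops. At high order about half of the direct level sums can be removed, and no such transform removes more.

The upper bound uses maximal spanning trees, a familiar device in multiscale and $p$-adic Feynman amplitudes [11, 12]. The lower bounds use the standard flattening of a tensor into a matrix (see [13]) and Schönhage's inequality [14]. The main task is to find propagators for which these bounds are sharp.

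Section 2 gives the definitions and states the result. In Section 3 we evaluate diagrams in RFT space. We construct the optimal rule in Section 4 and prove the matching lower bound in Section 5. Section 6 treats the two-loop diagram. In Section 7 we give a conditional bound for arbitrary algorithms, and Section 8 contains the conclusion.

## 2. Diagrams and Feynman Rules

We follow the notation of [8]. The overlap $a\cap b$ takes the values $0,\ldots,R+1$, with $a\cap a=R+1$. A *block of level* $t$ is a class of replicas with mutual overlaps at least $t$. Its size is $p_t$, with $p_0=n$ and $p_{R+1}=1$. We set

$$\delta_r=p_r-p_{r+1},\qquad \mu_t=\frac1{p_t}-\frac1{p_{t-1}},$$

and write $[\,\cdot\,]$ for the indicator of a condition. We assume only that $p_0\ge0$ and that the sequence $p_r$ is strictly monotone. This includes the integer case and the limit $0=p_0<p_1<\dots<p_{R+1}=1$.

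The *pattern* of a set of indices is the array of their overlaps. It is described by a rooted tree whose leaves are the classes of equal indices. Each branching node $\nu$ has $c_\nu\ge2$ children and a level $x_\nu\le R$, which increases strictly away from the root. The number of ways of realizing the pattern is

$$n\prod_\nu\prod_{i=1}^{c_\nu-1}\left(p_{x_\nu}-i\,p_{x_\nu+1}\right).\tag{1}$$

As usual, replica sums at non-integer $p_r$ are defined by these polynomial weights. Our identities are rational in the $p_r$, so it suffices to derive them when all the ratios $p_r/p_{r+1}$ are large integers.

An *ultrametric matrix* $G^{ab,cd}$ is a real function of the pattern of $a,b,c,d$. It vanishes for $a=b$ or $c=d$, and it is symmetric under $a\leftrightarrow b$, $c\leftrightarrow d$ and $(ab)\leftrightarrow(cd)$. Matrix products are sums over unordered pairs.

Let $\Gamma$ be a one-particle irreducible cubic vacuum diagram, that is, a connected cubic multigraph without bridges. With $L\ge2$ loops it has $V=2L-2$ vertices and $E=3L-3$ lines, and no line joins a vertex to itself. Each vertex $\mathrm{Tr}\,\phi^3=\sum\phi^{ab}\phi^{bc}\phi^{ca}$ carries three indices, each shared by two lines. There are $2E$ indices in all, and the replica factor is

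$$D_\Gamma(G_1,\ldots,G_E)=\frac1n\sum_{\text{indices}}\ \prod_{e=1}^E G_e^{a_eb_e,c_ed_e}.\tag{2}$$

A *rule with $J$ terms* is a formula

$$D_\Gamma=\sum_{\alpha=1}^J\prod_{e=1}^E\ell_{e,\alpha}(G_e),\tag{3}$$

where the $\ell_{e,\alpha}$ are linear forms that depend only on $\Gamma$ and the $p_r$. The least $J$ for which (3) holds for all ultrametric $G_e$ is the tensor rank of $D_\Gamma$. Summing (2) pattern by pattern gives such a rule, with $2E-1=6L-7$ level sums.

A weaker requirement is that the rule be *valid for bare propagators*. This means that (3) holds for $G_e=(\mathbf k_e^2+M)^{-1}$, for every ultrametric mass-matrix $M$ and all sufficiently large, independent values of the $\mathbf k_e^2$.

Let $\omega$ be the infimum of the exponents $\beta$ for which the trilinear form $\mathrm{tr}(ABC)$ on $m\times m$ matrices has rank $O(m^\beta)$. One has $2\le\omega<2.38$ (see [13]), and a recent preprint gives $\omega\le9/4$ [15]. We do not use its value.

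**Theorem.** *Let $\Gamma$ and the $p_r$ be as above. The following hold for large $R$, with positive constants $c,C$ that depend only on $L$ and, in (ii), on $\varepsilon>0$.*

*(i) For $L\ge3$ there is a rule with at most $CR^{3L-2}$ terms, valid for all ultrametric propagators. Every rule valid for bare propagators has at least $cR^{3L-2}$ terms.*

*(ii) For $L=2$ the same statements hold with $CR^{1+\omega+\varepsilon}$ and $cR^{1+\omega}$, respectively.*

*(iii) For $n\neq0$, the expansion of $D_\Gamma$ in the RFT components $\hat G^{r,s}_t$, $\hat G^{r,r}_{u,v}$ of [4, 8] has at least $\binom{\lfloor R/2\rfloor}{5L-4}$ nonzero coefficients that do not depend on $n$.*

The validity for bare propagators enters only through the next observation.

**Lemma 1.** *A rule valid for bare propagators holds for any ultrametric matrices $X_1,\ldots,X_E$ such that $X_eX_f=0$ for $e\ne f$ and $X_e^3$ is a nonzero multiple of $X_e$.*

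*Proof.* Expanding in the $1/\mathbf k_e^2$ shows that the rule holds for $G_e=M^{j_e}$, with any powers $j_e$. Take $M=\sum_f\lambda_fX_f$ and $j_e=3^e$. Then $M^{j_e}=\sum_f\lambda_f^{j_e}X_f^{j_e}$, and $X_f^{j_e}$ is a nonzero multiple of $X_f$. The numbers $3^e$ have distinct subset sums. Hence the coefficient of $\prod_e\lambda_e^{j_e}$ in (3) gives the rule for $G_e=X_e$. ∎

## 3. Diagrams in RFT Space

For $t\ge2$ define

$$P_t(a\cap b)=\frac{[a\cap b\ge t]}{p_t}-\frac{[a\cap b\ge t-1]}{p_{t-1}}.\tag{4}$$

These are mutually orthogonal projectors, with diagonal elements $\mu_t$. The range of $P_t$ consists of the *vectors of level* $t$. They are constant on the blocks of level $t$ and sum to zero on the blocks of level $t-1$.

In Sections 3, 5 and 7 all levels that label a propagator are *even* and lie between $2$ and $R$. A vector $\psi$ of level $t$ then satisfies

$$\sum_{b:\,a\cap b=r}\psi_b=\delta_r\,[t\le r]\,\psi_a.\tag{5}$$

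We evaluate a family of diagrams in four steps.

**1. Lines.** Let $A_r$ map vectors to two-replica fields by $(A_r\psi)^{ab}=[a\cap b=r](\psi_a+\psi_b)$. For $r\ne s$ define the ultrametric matrix

$$X_t^{r,s}=A_rP_tA_s^{T}+A_sP_tA_r^{T}.\tag{6}$$

We call $r,s$ its direct overlaps. One has $A_r^TA_s=0$ for $r\neq s$, and (5) gives $A_r^TA_rP_t=\alpha_rP_t$ with $\alpha_r=\delta_r(1+[t\le r])\neq0$. Therefore

$$(X_t^{r,s})^3=\alpha_r\alpha_sX_t^{r,s},\qquad X_t^{r,s}X_{t'}^{r',s'}=0\quad\text{if } t\ne t'\text{ or }\{r,s\}\cap\{r',s'\}=\emptyset.\tag{7}$$

For $t\le r,s$, the entries of (6) with direct overlaps $r,s$ and cross-overlap $k$ equal $4P_t(k)$, and all other entries vanish. By equations (79) and (85) of [8], its only nonzero RFT component is then $\hat X_t^{r,s}=\hat X_t^{s,r}=4$.

**2. Vertices.** Let $\psi,\psi',\psi''$ have levels $t,t',t''$, and let $r<\rho$. The trace of the product of $A_r\psi$, $A_r\psi'$ and $A_\rho\psi''$ is

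$$\sum_{a,b,c}[a\cap c=b\cap c=r]\,[a\cap b=\rho]\,(\psi_b+\psi_c)(\psi'_a+\psi'_c)(\psi''_a+\psi''_b).$$

In the two cases that we need, it equals $\sum_a\psi_a\psi'_a\psi''_a$ times the weight

$$8\,\delta_r\delta_\rho\qquad\text{if } t,t',t''\le r,\tag{8}$$

$$\delta_r\delta_\rho\,[t\le\rho]\qquad\text{if } r<t\ \text{ and }\ \max(t,\rho)<\min(t',t'').\tag{9}$$

In the first case each vector takes the same value at $a$, $b$ and $c$. In the second case, the terms containing $\psi'_c$ vanish when $c$ is summed over a block of level $t'-1$, because all other factors are constant on that block. The terms containing $\psi''_b$ vanish in the same way. Applying (5) to the remaining factor $\psi_b+\psi_c$ gives (9).

**3. Conservation of replica momentum.** A *filtration* is a sequence $\Gamma=\Gamma_L\supset\dots\supset\Gamma_0=\emptyset$, where $\Gamma_{j-1}$ is obtained from $\Gamma_j$ by deleting one line together with all lines that then become bridges. Each $\Gamma_j$ has $j$ independent loops and no bridge. The deleted lines form the *class* $S_j$. Any two of them form a cut of $\Gamma_j$, so a cycle $C_j\subset\Gamma_j$ through one of them contains all of $S_j$.

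Choose sets of levels $U_L<\dots<U_1$, meaning that each set lies entirely below the next. Give each line $e\in S_j$, with ends $w,w'$, a level $t_e\in U_j$. Then

$$\frac1n\sum_{\{a_w\}}\prod_eP_{t_e}(a_w\cap a_{w'})=\prod_{j=1}^L\mu_{t_j}\tag{10}$$

if $t_e$ has a common value $t_j$ on each class $S_j$, and the sum is zero otherwise.

To see this, use the plane waves on the tree of [5, 8]. The replica momenta with $\hat\gamma_t=\dots=\hat\gamma_R=0$ form a group of order $n/p_t$, which grows with $t$. Define the level of a momentum as the least $t$ for which it lies in this group. There are $n\mu_t$ momenta of level $t$, and $P_t$ is $1/n$ times the sum of their plane waves in $a-b$. A sum of two momenta of different levels has the higher level.

The left side of (10) is thus $n^{V-E-1}=n^{-L}$ times the number of momentum assignments that are conserved at the vertices and have the levels $t_e$. A conserved assignment is uniquely a superposition of loop momenta on $C_1,\ldots,C_L$. A line of $S_j$ carries, up to sign, the momentum of $C_j$ plus momenta of some $C_i$ with $i>j$. By descending induction on $j$, the levels are correct exactly when the momentum of $C_j$ has level $t_e$ for every $e\in S_j$. This proves (10).

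**4. The complete diagram.** At each vertex $w$ choose two lines, the *pair* of $w$, and call the third line *single*. Choose disjoint sets of levels $W_w$ above $U_1$, and distinct levels $h_w$ above all the $W$'s.

A *labelling* gives each line $e\in S_j$ a propagator (6) with $t\in U_j$. The line has one direct overlap for each end $w$, taken from $W_w$ if the line is in the pair of $w$, and equal to $h_w$ otherwise. The labelling is *consistent* if the two lines of each pair have the same value $r_w\in W_w$, and the lines of each class have the same $t_j$.

**Lemma 2.** *$D_\Gamma$ vanishes for an inconsistent labelling. For a consistent one,*

$$D_\Gamma=\kappa\prod_w\delta_{r_w}\delta_{h_w}\prod_j\mu_{t_j},\tag{11}$$

*where $\kappa$ is a positive integer that does not depend on the $p_r$.*

*Proof.* Each propagator (6) has two terms, according to which direct overlap is sent to which end. Expand the product over the lines. In a nonzero contribution the two smallest direct overlaps at every vertex coincide, by ultrametricity. Only the two values of one pair can coincide, and there are $V$ pairs for $V$ vertices. So every pair has equal values and sits at one vertex, together with one of the single values.

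By (8) and (10), such a contribution vanishes unless the labelling is consistent. It then equals $8^V$ times the product in (11). For a consistent labelling there is at least one such contribution, in which every overlap is sent to its own end. ∎

Now take consistent labellings with any even levels

$$t_L<\dots<t_1<r_1<\dots<r_V<h_1<\dots<h_V .$$

By step 1, the value (11) is $4^E$ times the coefficient of one product of RFT components. It is nonzero and does not involve $p_0$. Different choices of these $L+2V=5L-4$ levels give different products, which proves (iii).

## 4. The Spanning Tree Rule

The block-diagonalization always transforms the same variables of a propagator, its cross-overlaps. A shorter rule results if the diagram decides which variables are transformed.

**1. Expand each propagator.** Order the patterns of four indices entry by entry. The functions $\sigma\mapsto[\sigma\ge\pi]$, one for each pattern $\pi$, are triangular in this order and so form a basis of the functions of $\sigma$.

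For each $\pi$, fix a spanning tree on the four indices with maximal total overlap. Every entry of $\pi$ is the minimum of $\pi$ along the corresponding path of this tree. By ultrametricity, $\sigma\ge\pi$ therefore holds as soon as it holds on the three edges of the tree. One obtains

$$G(\sigma)=\sum_\tau\ \sum_{x\in\{0,\ldots,R+1\}^\tau}g^\tau(x)\prod_{j\in\tau}[\sigma_j\ge x_j],\tag{12}$$

where $\tau$ runs over the 16 trees on four points and $g^\tau(x)$ is linear in $G$.

**2. Sum over the replicas.** A choice of a tree $\tau_e$ for each line gives a connected multigraph with $3E$ edges on the $2E$ indices. Number its edges, and order them lexicographically by $(x_j,j)$. Let $B(x)$ be the maximal spanning tree for this order. It is the unique spanning tree $B$ such that every edge $j\notin B$ is the smallest edge of the cycle in $B+j$.

The condition $\sigma_j\ge x_j$ on such an edge follows from the conditions on the rest of its cycle. Summing over the indices from the leaves of $B(x)$ inwards then gives

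$$\frac1n\sum_{\text{indices}}\prod_j[\sigma_j\ge x_j]=\prod_{i\in B(x)}p_{x_i}.\tag{13}$$

**3. Fix the levels outside the tree.** Fix $B$ and the levels $y_j$ of the edges outside $B$. There are $3E-(2E-1)=E+1$ such edges. The requirement $B(x)=B$ now splits into separate conditions $x_i\ge t_i(y)$ for $i\in B$. Here $t_i(y)$ is the least nonnegative level that puts $i$ above every outside edge whose cycle contains $i$. The remaining sums factorize over the lines:

$$D_\Gamma=\sum_{\{\tau_e\}}\sum_B\sum_y\ \prod_e\ell_e^{\tau,B,y}(G_e),\tag{14}$$

$$\ell_e^{\tau,B,y}(G_e)=\sum_x g_e^{\tau_e}(x)\prod_{j\in\tau_e\setminus B}[x_j=y_j]\prod_{i\in\tau_e\cap B}p_{x_i}\,[x_i\ge t_i(y)].\tag{15}$$

For a function $F$ of one overlap, with increments $g(x)$, the sum $\sum_{x\ge t}p_xg(x)$ is its RFT $\hat F_t$. So (15) applies the RFT to the edges in $B$ and leaves the other edges as increments.

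The rule (14) has at most $16^E\,2^{3E}(R+2)^{E+1}$ terms. Since $E+1=3L-2$, this is the upper bound in (i). The rule contains no division by the $p_r$ and can be used directly at $n=0$.

## 5. The Lower Bound

Let $L\ge3$. We split the lines into two groups that share $V+L=3L-2$ independent levels, one for each vertex and one for each class.

**1. Choose the filtration.** In any filtration, the degree of a vertex passes through the values $3,2,0$. Indeed, degree one would give a bridge, and a class lies on a cycle and so cannot contain three lines at one vertex. Each vertex thus has an *odd* line, which is deleted first, and two *through* lines, which belong to one other class.

Fix a vertex $v$. Since $L\ge3$, its three lines are not all parallel. Name them $e,f,g$ so that $e$ and $f$ are not parallel. Start the filtration by deleting $g$, so that $g\in S_L$ and $e,f\notin S_L$.

For $j=L-1,\ldots,1$, choose a vertex $w_j\ne v$ of degree two in $\Gamma_j$ and delete one of its lines. Both through lines of $w_j$ then belong to $S_j$. For $w_{L-1}$ take the other end of $g$.

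The later choices are possible because $\Gamma_j$ has at least two vertices of degree two. If $\Gamma_j$ meets every vertex, take the ends of a deleted line. Otherwise at least two lines of $\Gamma$ leave the vertex set of $\Gamma_j$, and they start at different vertices, both of degree two in $\Gamma_j$.

**2. Colour the lines.** We colour the lines black and white so that:

- both colours occur at every vertex;
- both colours occur in every class $S_j$ with $j<L$;
- $g$ is black, while $e$ and $f$ are white.

This is a variant of the splitting of a cubic graph into two families of paths [16]. Form an auxiliary graph whose points are the lines of $\Gamma$. Link $g$ to $e$ and to $f$, and link the two through lines of each $w_j$. The latter links are disjoint, avoid $g$, and do not join $e$ to $f$. The auxiliary graph is therefore a forest.

Call $v$ and the $w_j$ *treated*, and call an end of a line *open* if it lies at an untreated vertex. Every component of the forest has at most two open ends. For the component of $g$ this holds because both ends of $g$ are treated.

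Now treat the remaining vertices one at a time. The three open ends at such a vertex cannot all belong to one component, so we can link two of its lines from different components. The result is again a forest with at most two open ends in each component. A proper two-colouring of the final forest, with $g$ black, has the three properties.

**3. Choose the propagators.** At each vertex let the pair consist of the odd line and a through line of the other colour. At $v$ take the pair $g,e$, so that $f$ is single.

We use the labellings of Section 3 with two changes at $v$. The set $W_v$ is placed *below* $U_L$, and the fixed overlap $h_v$ of $f$ is replaced by a variable $\rho\in U_L$. All the sets $U_j$ and $W_w$ can be given

$$m=\left\lfloor\frac{R/2-V}{V+L}\right\rfloor$$

elements.

As in Lemma 2, in a nonzero contribution every pair has equal values and sits at one vertex with a larger single value. The value $\rho$ is below every pair except that of $v$, so it must sit with that pair. This can happen only at $v$, the only common end of $e,f,g$. There (9) applies, while (8) applies at all other vertices. Hence

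$$D_\Gamma\ne0\quad\Longleftrightarrow\quad\text{the labelling is consistent and } t_L\le\rho.\tag{16}$$

Lines in different classes have different levels $t$. Lines in the same class never form a pair, so their direct overlaps are disjoint. By (7) and Lemma 1, a rule valid for bare propagators holds for all these labellings, consistent or not.

**4. Bound the rank.** Let $i=(r_w,t_j)$ run over the $m^{V+L}$ consistent labellings with $\rho=t_L$. Let $\mathcal D(i,i')$ be the value of the diagram when the black lines are labelled by $i$ and the white lines by $i'$.

By (16) and the colouring, $\mathcal D(i,i')\ne0$ requires

$$r_w=r'_w\ \text{ for all } w,\qquad t_j=t'_j\ \text{ for } j<L,\qquad t_L\le t'_L .$$

Moreover $\mathcal D(i,i)\ne0$. So $\mathcal D$ is triangular and nonsingular. On the other hand, each term of (3) contributes a matrix of rank at most one to $\mathcal D$. We conclude that

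$$J\ge m^{3L-2},\tag{17}$$

which completes the proof of (i).

No direct overlap occurs on three lines in these labellings. Thus (17) also holds if a term $\sum_{a,b}u(a\cap b)(\phi^{ab})^3$, with any function $u$, is added to the vertex. Such a term arises when the quartic coupling is expanded around the Parisi solution.

## 6. The Two-Loop Diagram

For $L=2$ the diagram is

$$D=\frac1n\sum G_1^{ab,a'b'}\,G_2^{bc,b'c'}\,G_3^{ca,c'a'}.\tag{18}$$

Cutting one of its lines gives the one-loop self-energy.

**1. Upper bound.** Fix the tree of the pattern of the six indices, for which there are finitely many choices, and sum over its at most five levels with the weights (1).

A line *sees* a node if it has indices below two different children of that node. The factor of a line depends only on the nodes it sees, of which there are at most three. Any two indices lie on a common line, so every node is seen. Call a node *private* if only one line sees it, and *shared* otherwise. There are at most nine incidences between lines and nodes, hence at most four shared nodes.

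Consider a node private to line 1. Neither $c$ nor $c'$ lies below it, and it separates neither $a$ from $a'$ nor $b$ from $b'$. Its children are therefore leaves or the nodes $\{a,a'\}$ and $\{b,b'\}$, which are shared and are seen by line 1. The same holds for the other lines.

Consequently private nodes are never adjacent. Each private level can be summed inside the factor of its line, which gains at most a dependence on the level of the parent node. If there are at most three shared nodes, this leaves $O(R^3)$ terms.

If there are four shared nodes, there is at most one private node, so each factor depends on at most three shared levels. Any two shared nodes are seen by a common line. The weights and the ordering conditions can therefore be absorbed in the factors. Choose for each factor a level on which it does not depend.

- If two factors omit the same level, sum that level inside the third factor. This leaves $O(R^3)$ terms.
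- Otherwise fix the fourth level. The remaining sum is the trace of a product of three matrices of size $R+1$.

In total one obtains $O(R^{1+\omega+\varepsilon})$ terms.

**2. Lower bound.** Let $R'=\lfloor R/2\rfloor$, and take three disjoint sets $U_1,U_2,U_3$ of $m$ levels each between $R'+2$ and $R$. For $r\le R'$, and $u,v$ in two different sets, define

$$(Y^r_{u,v})^{ab,cd}=[a\cap b=r]\Big\{P_u(a\cap c)P_v(b\cap d)+P_u(a\cap d)P_v(b\cap c)+(u\leftrightarrow v)\Big\}.\tag{19}$$

A nonzero entry has $c\cap d=r$, so this is an ultrametric matrix. It is the replicon projector with labels $r,\{u,v\}$, and projectors with different labels annihilate each other.

Give the three lines the propagators $Y^{r_1}_{u_1,u_2'}$, $Y^{r_2}_{u_2,u_3'}$ and $Y^{r_3}_{u_3,u_1'}$, with $u_i,u_i'\in U_i$. By Lemma 1, a rule valid for bare propagators holds for all such triples. By linearity it also holds for combinations of them on each line.

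In (18), fix the block of level $R'+1$ of each index. The indicators are then constant, and the $P_u$ act within these blocks. Each index carries two projectors, and its sum vanishes unless their levels agree. This forces $U_1$ on $a,a'$, $U_2$ on $b,b'$ and $U_3$ on $c,c'$. With $I_r=[a\cap b=r]$, one obtains

$$D=\frac1n\,\mathrm{tr}(I_{r_1}I_{r_2}I_{r_3})\prod_{i=1}^3\mu_{u_i}\,[u_i=u_i'].\tag{20}$$

Up to nonzero scale factors, the product over $i$ is the tensor of $m\times m$ matrix multiplication.

To diagonalize the trace, take $s$ disjoint triples $\{t,t+1,t+2\}\subset\{2,\ldots,R'\}$ and set

$$F_t=\frac{P_t}{\mu_t}-\frac{P_{t+1}}{\mu_{t+1}},\qquad F'_t=\frac{P_t}{\mu_t}-\frac{P_{t+2}}{\mu_{t+2}}.$$

These matrices vanish at overlaps larger than $t+1$, so they are combinations of the $I_r$ with $r\le R'$. They satisfy

$$\frac1n\,\mathrm{tr}(F_tF'_{t'}F_{t''})=\mu_t^{-2}\,[t=t'=t''].$$

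A rule with $J$ terms therefore computes the direct sum of $s$ products of $m\times m$ matrices. Schönhage's inequality [14] states that, for $m\ge2$, the rank of this direct sum is at least $s\,m^\omega$. For large $R$ we can take $s,m\ge R/7$, which completes the proof of (ii).

## 7. Arbitrary Algorithms

Nested summation can evaluate some diagrams faster than any single sum (3). Under a standard complexity assumption, however, the exponent must still grow almost linearly with $L$ in the worst case.

The exponential time hypothesis asserts that, for some $\eta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\eta N})$. We use a theorem of Marx [17], in the form of Theorem 1.4 of [18]. Consider binary constraint satisfaction problems with a 3-regular constraint graph, $k$ constraints and $m$ values per variable. Under the hypothesis, they cannot be decided in time $f(k)\,m^{o(k/\log k)}$ for any computable $f$.

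**Corollary.** *Assume the exponential time hypothesis, and let $p_r=r/(R+1)$. Given $\Gamma$ and an arbitrary rational ultrametric matrix on each line, no algorithm decides whether $D_\Gamma\neq0$ in time $f(L)\,S^{o(L/\log L)}$. Here $S$ is the length of the input and $f$ is any computable function.*

*Proof.* Given a constraint problem, build $\Gamma$ from a cycle. For each variable, attach to two new points of the cycle a path with three interior vertices. For each constraint, add a line joining unused interior vertices of the two corresponding paths. The diagram is cubic and has no bridge, and $L=1+5k/3$. The cycle, the paths and the constraint lines are the classes of a filtration.

Take the sets $U_j$ and $W_w$ of Section 3 with $m$ elements each, identified with the values of a variable. This requires $R=O(km)$. At an interior vertex $w$ of a path, let the pair consist of the constraint line and the preceding line of the path. Choose the other pairs arbitrarily.

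Give each line the sum of the matrices (6) over its allowed labels. On the path line preceding $w$, allow only those labels for which $r_w$ and $t$ represent the same value. On a constraint line, allow only the direct overlaps that satisfy the constraint. On the other lines allow all labels.

An allowed consistent labelling exists exactly when the problem has a solution. All the values (11) have the same sign, so this is equivalent to $D_\Gamma\ne0$. The construction takes time polynomial in $k$ and $m$, and the claim follows from Marx's theorem. ∎

## 8. Conclusion

We determined the minimal growth with $R$ of the Feynman rules (3) for every one-particle irreducible vacuum diagram with vertices $\mathrm{Tr}\,\phi^3$. The exponent is $3L-2$ for $L\ge3$ and $1+\omega$ for $L=2$, including the limit $n=0$.

In [4, 8] the RFT is chosen so as to block-diagonalize the quadratic theory. In a loop diagram those components leave at least $2L-2$ more level sums than are necessary. The spanning tree rule removes them by applying the same one-variable transform to a set of overlaps chosen by the diagram. For $L\ge3$, no other linear transform of the propagators that is independent of the mass-matrix improves on it by more than a factor depending on $L$.

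The lower bounds concern rules valid for a general ultrametric mass-matrix, which is the setting of [3, 4, 8]. They do not exclude shorter formulas that use the special form of a particular mass-matrix, such as the one near the critical temperature, or relations among the line momenta.
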